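# Forward Critics Need Linearly Many Policy Evaluations for CVaR-Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods such as TRC of Kim and Oh enforce constraints on conditional value at risk (CVaR) with *forward critics*, which describe the costs that follow a state. We determine how far this approach can be improved, in a query model where an algorithm sees an $N$-state decision process only through such critics and state distributions. For CVaR and its Gaussian approximation, reaching a fixed small accuracy takes $\Theta(N)$ queries in the worst case, even with exact return distributions. With a fixed adversarial critic error, it takes $e^{\Omega(N)}$. Among continuous, monotone, law-invariant risk measures that preserve constants, only the expectation avoids these bounds. For Gaussian CVaR, the lower bounds extend to finding an approximate critical point. From a feasible start, one exact critic of *past* costs finds such a point in a number of evaluations independent of $N$.

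## I. INTRODUCTION

A controller that is safe on average can still fail badly, so safe reinforcement learning (RL) often constrains the tail of the cost. Kim and Oh [1] proposed TRC for this purpose. It extends constrained policy optimization [4] with a cost square critic and a doubly discounted state distribution, which together define a surrogate for Gaussian CVaR. Later methods adapt the surrogate to off-policy data [2] and distributional critics [3].

The error bound in [1] is linear in the policy step, whereas the bound for an expected cost is quadratic. One might hope to close this gap with a sharper proof, richer critics, or a better update rule. For expected costs, exact critics even give iteration counts independent of the number of states [5].

We show that no method built on forward critics has such a guarantee for CVaR. The effect of an action on risk depends on the cost paid before it. On our examples, a forward critic reveals this dependence at a rate of one number per evaluation.

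There are three contributions.

1. For a fixed ergodic policy with positive asymptotic cost variance, and any direction that changes the average cost to first order, the slope of the TRC surrogate has the wrong sign once the discount factor is close to one.
2. Every algorithm restricted to forward queries needs $\Omega(N)$ of them in the worst case to reach a fixed small accuracy. For exact solutions by deterministic algorithms, the number needed under a CVaR constraint lies between $N-7$ and $N$.
3. For finding an approximate critical point under Gaussian CVaR from a feasible start, one exact backward critic removes the dependence on $N$.

The lower bounds do not cover methods that inspect individual trajectories or add the accumulated cost to the state.

## II. RELATED WORK

Earlier work falls into three groups: limits of risk-sensitive planning, variance gradients, and query complexity.

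The closest limitation is due to Marthe et al. [6]. For unconstrained finite-horizon problems, they show that greedy distributional dynamic programming optimizes a continuous functional only if it is equivalent to an expectation or an exponential utility. It is also known that CVaR control can require memory [7] and that mean-variance optimization is NP-hard [8]. These results concern one recursion, the policy class, or running time. Our bounds hold for arbitrary algorithms with unlimited computation, and the comparator is a stationary policy. In the constrained problem, they cover exponential utilities too.

Exact variance gradients appear in [9], [10], and Lemma 1 is a form of that known identity. Satija et al. [11] use backward value functions for expectation constraints. Our contribution is to show that forward critics cannot efficiently replace this information.

Matrix-vector algorithms without the transpose face related obstacles [12], [13]. In particular, Amsel et al. [14] hide a random vector in one row of a matrix. We also use the resisting oracle technique [15] and the statistical query argument [16]. The upper bounds use optimism with dimension counting [17] and feasible directions [18].

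## III. BACKGROUND

### A. Constrained Markov Decision Process

A constrained Markov decision process (CMDP) has $N$ states, finitely many actions, an initial distribution $\rho$, transitions $\mathcal P$, and a discount factor $\gamma\in(0,1)$. Rewards $R(s,a)$ and costs $C(s,a)$ lie in $[0,1]$. Policies are stationary and may be randomized. Write
$$H=\frac1{1-\gamma},\qquad C_\pi=\sum_{t\ge0}\gamma^tC_t,\qquad J_C=\mathbb E[C_\pi],\qquad J_S=\mathbb E[C_\pi^2].$$
Let $Q_C(s,a)$ and $S_C(s,a)$ be these two moments conditioned on $(s_0,a_0)=(s,a)$. The problem is
$$\max_\pi\ J(\pi):=(1-\gamma)\,\mathbb E\sum_t\gamma^tR_t\quad\text{s.t.}\quad F(\pi):=\mathrm{Risk}\big((1-\gamma)C_\pi\big)\le d. \tag{1}$$
We assume that (1) is feasible and denote its value by $J^*$. An *$\epsilon$-solution* is a policy with $J\ge J^*-\epsilon$ and $F\le d+\epsilon$.

### B. Risk Measures

A *risk measure* is a weakly continuous function of a distribution on $[0,1]$ that assigns the value $c$ to the constant $c$. It is *monotone* if it respects stochastic order.

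For $\alpha\in(0,1)$, CVaR is the mean of the largest $\alpha$-fraction of outcomes. It is monotone. The *Gaussian CVaR* used in [1] is
$$\mathbb E[X]+\kappa\sqrt{\operatorname{Var}X},\qquad \kappa=\phi(\Phi^{-1}(\alpha))/\alpha,$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. It is not monotone, so we treat it separately.

### C. The TRC Surrogate

Given policies $\pi$ and $\pi'$, define
$$\bar A_C(s)=\sum_a(\pi'-\pi)(a|s)\,Q_C(s,a),\qquad \bar A_S(s)=\sum_a(\pi'-\pi)(a|s)\,S_C(s,a).$$
With all critics and expectations taken under $\pi$, TRC uses
$$\hat J_C=J_C+\sum_t\gamma^t\,\mathbb E\bar A_C(s_t),\qquad \hat J_S=J_S+\sum_t\gamma^{2t}\,\mathbb E\bar A_S(s_t),$$
$$\hat F=(1-\gamma)\Big(\hat J_C+\kappa\sqrt{\hat J_S-\hat J_C^2}\Big).$$
Theorem 2 of [1] states a bound on $F(\pi')-\hat F$ that is linear in $D=\max_sD_{\rm TV}(\pi',\pi)[s]$. The algorithm drops that term.

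Throughout, $\partial$ denotes the derivative at $\lambda=0$ along $\pi+\lambda(\pi'-\pi)$.

## IV. PROPOSED BOUNDS

This section first identifies what the surrogate omits. It then defines the query model and gives the lower and upper bounds.

### A. Error of the Surrogate

Let $B_t=\sum_{k<t}\gamma^kC_k$ be the past cost. Define the *backward critic*
$$W^\pi(s)=\sum_t\gamma^t\,\mathbb E\big[B_t\mathbf 1\{s_t=s\}\big].$$

**Lemma 1.** $\partial J_C=\partial\hat J_C$ and $\partial J_S=\partial\hat J_S+2\sum_sW^\pi(s)\bar A_C(s)$.

At long horizons, the omitted term dominates.

**Theorem 1.** *Let $F$ be Gaussian CVaR. Suppose that $\pi$ induces an irreducible aperiodic chain with average cost $\mu$ and asymptotic variance $v=\lim_T T^{-1}\operatorname{Var}\sum_{t<T}C_t>0$. For every fixed $\pi'$, as $\gamma\to1$,*
$$\partial F\to\partial\mu,\qquad \sqrt{1-\gamma}\;\partial\hat F\to-\frac{\kappa\mu}{\sqrt{2v}}\,\partial\mu.$$
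*In particular, if $\partial\mu\ne0$, the two slopes have opposite signs for all $\gamma$ close to one.*

The proofs are in Appendices A and B. The next results show that changing the surrogate cannot restore the guarantees available for expected costs.

### B. Forward Queries

An algorithm knows everything about (1) except $\mathcal P$. It may adaptively make two kinds of *forward query*.

- An **evaluation** of a policy returns the distribution of $s_t$ for every $t$, starting from $\rho$. For every $(s,a)$, it also returns the law of the whole sequence $(R_t,C_t)_{t\ge0}$ started from $(s,a)$.
- A **backup** of a function $f$ from states to $[-1,1]$ returns $\mathcal Pf(s,a)=\mathbb E[f(s')\mid s,a]$ for every $(s,a)$.

One evaluation determines all moment and distributional critics, and the discounted state distributions for all discount factors. Thus TRC with exact expectations uses one query per iteration. Algorithms may remember all answers and may evaluate unsafe policies.

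Fix $\tau\in(0,1)$. An answer is *$\tau$-accurate* if each sequence law is correct within $\tau$ in total variation and each backup value is correct within $\tau$. State distributions remain exact.

A possibly randomized algorithm is *$c$-limited* if it makes at most $cN$ exact queries, or at most $e^{cN}$ queries with adversarial $\tau$-accurate answers. The constants $c$ and $N_0$ below may also depend on $\tau$.

### C. Lower Bounds

**Theorem 2.** *Fix $\gamma$ and a monotone risk measure other than the expectation. There are $\epsilon,c,N_0>0$ such that, for every $N\ge N_0$, every $c$-limited algorithm fails to output an $\epsilon$-solution on some $N$-state, two-action CMDP, with probability at least $1-e^{-cN}$.*

For CVaR, the loss can be almost all of the reward, with constants independent of the horizon.

**Theorem 3.** *Let $F$ be CVaR or Gaussian CVaR at level $\alpha$.*

*(a) For every $r\in(0,1)$, there are $\epsilon,c,N_0>0$, depending on $\alpha$ and $r$ but not on $\gamma$, with the following property. Let $\gamma\ge1/2$ and $N\ge\max\{N_0,4H\}$. For every $c$-limited algorithm, there is an $N$-state, two-action CMDP on which its output satisfies*
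$$J<rJ^*\quad\text{or}\quad F>d+\epsilon$$
*with probability at least $1-e^{-cN}$. This holds even if a strictly feasible policy is given.*

*(b) Let $\gamma\in(0,1)$ and $N\ge8$. For every deterministic algorithm making at most $N-8$ exact queries, there is an $N$-state, two-action CMDP with $J^*>0$ on which its output is infeasible or has zero reward.*

The proofs are in Appendices C and D. In the construction, a costly corridor and a cheap corridor lead to the same junctions. A good policy takes a rewarding but costly action at the junctions reached mainly from the cheap corridor. All junctions look alike going forward, and all are visited equally often.

### D. Upper Bounds

**Theorem 4.** *(a) For every risk measure, a deterministic algorithm solves (1) exactly with at most $N$ exact evaluations.*

*(b) For the expectation and $\epsilon\le1/2$, an $\epsilon$-solution can be found with $O(H\epsilon^{-1}\log(1/\epsilon))$ exact evaluations.*

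The proof is in Appendix E. Part (a) bounds queries and makes no claim about running time. It matches Theorem 3(b) up to seven queries. Part (b) is standard and completes the dichotomy with Theorem 2.

Trust region methods usually seek only local solutions, so we also consider that goal. For Gaussian CVaR, let $m$ and $\sigma^2$ be the mean and variance of $(1-\gamma)C_\pi$. The constraint is equivalent to
$$g(\pi):=\kappa^2\sigma^2-(d-m)|d-m|\le0,$$
and $g$ is continuously differentiable. A feasible policy is *$\epsilon$-critical* if no $\pi'$ satisfies both $\partial J>\epsilon$ and $g+\partial g<-\epsilon$.

**Theorem 5.** *Let $F$ be Gaussian CVaR, let $d\in[0,1]$, and suppose that a feasible policy is given.*

*(a) Suppose that exact evaluations also return $W^\pi$. For $\epsilon\in(0,1]$, an $\epsilon$-critical policy can be found with at most $1+(36\kappa^2+20)H^2/\epsilon^2$ evaluations, all of feasible policies.*

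*(b) There are $\epsilon_0,c,N_0>0$, depending on $\alpha$ but not on $\gamma$, with the following property. For $\gamma\ge1/2$ and $N\ge\max\{N_0,4H\}$, every $c$-limited algorithm using only forward queries fails to output an $\epsilon_0$-critical policy on some $N$-state CMDP, with probability at least $1-e^{-cN}$.*

The proof is in Appendix F.

## V. EXAMPLES

### A. A Single State

Consider one state with two actions of cost $0$ and $1$, and let $x$ be the probability of the costly action. Direct calculation and Lemma 1 give
$$F=x+\kappa\sqrt{x(1-x)\frac{1-\gamma}{1+\gamma}},\qquad \frac{d\hat F}{dx}=\frac{dF}{dx}-\kappa\gamma\sqrt{\frac{x}{(1-x)(1-\gamma^2)}}.$$

Take $\alpha=0.125$ and $d=0.025$ as in [1], with $\gamma=0.99$ and $x=0.025$. The policy is infeasible. The true slope is about $1.36$, while the surrogate slope is about $-0.50$. With a small trust region, the recovery step of TRC therefore makes the policy less safe.

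Hence the linear remainder in [1] cannot be replaced by $o(D)$. In particular, the quadratic remainder stated in [2, Theorem 1] fails when the behavior policy equals the current policy. This does not dispute the experiments in either paper.

### B. Nearly Gaussian Costs

The analysis in [1] assumes a Gaussian cost sum. The lower bound persists when that assumption is accurate.

**Corollary 1.** *Let $F$ be Gaussian CVaR, let $\gamma$ be close enough to one, and let $N$ be large. There is a family of $N$-state CMDPs in which, under every policy, $C_\pi$ is within Kolmogorov distance $O(\sqrt{1-\gamma})$ of a Gaussian. On this family, finding a $(\kappa\sqrt{1-\gamma}/60)$-solution with probability $1/2$ requires $\Omega(N)$ exact forward queries.*

The proof is in Appendix G. The entire risk term $\kappa\sigma$ has order $\kappa\sqrt{1-\gamma}$ in this family, so the error is a constant fraction of it.

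## VI. CONCLUSIONS

Forward critics evaluate CVaR exactly, but optimizing with them alone takes linearly many queries in the worst case. Higher moments, full return distributions, and additional discount factors do not change this. For approximate critical points under Gaussian CVaR, one exact critic of past costs removes the dependence on the number of states. How accurately that critic must be learned under function approximation is left open.

## APPENDIX

### A. Preliminary

The policy $\pi+\lambda(\pi'-\pi)$ can be run by tossing an independent coin at each step. So the expectation of any $[0,1]$-valued function of the first $k$ state-action pairs is a Bernstein polynomial $p(\lambda)$ of degree $k$ with coefficients in $[0,1]$. Therefore
$$|p'|\le k,\qquad |p''|\le2k(k-1). \tag{2}$$
This justifies differentiating discounted sums term by term.

*Proof of Lemma 1.* By the product rule, the derivative is the sum over $t$ of the effect of using $\pi'$ at time $t$ only. Given the history through $(s_t,a_t)$, the first two moments of $C_\pi$ are
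$$B_t+\gamma^tQ_C(s_t,a_t),\qquad B_t^2+2\gamma^tB_tQ_C(s_t,a_t)+\gamma^{2t}S_C(s_t,a_t).$$
Sum these against $(\pi'-\pi)(\cdot|s_t)$, take expectations, and sum over $t$. ∎

**The hard family.** Fix integers $n,L\ge1$ and put $\beta=\gamma^L$. Fix
$$q\in(0,\tfrac12],\qquad 0<h\le\min\{\beta,1-\beta\},\qquad b\in[0,1-2h],$$
and a finitely supported measure $\nu$ on $[0,1]$ of mass $1-2q$. Write $b=b_1+b_2$ with $0\le b_1\le1-\beta-h$ and $0\le b_2\le\beta-h$.

The unknown parameter is $\xi\in[-1,1]^n$ with $\sum_i\xi_i=0$. The states are as follows.

- There are two deterministic corridors of $L$ states, each entered at time zero with probability $q$. Their costs per step are $(b_1+h)/(1-\beta)$ and $b_1/(1-\beta)$.
- There are $n$ junctions. The costly corridor exits to junction $i$ with probability $(1+\xi_i)/n$, and the cheap corridor with probability $(1-\xi_i)/n$.
- At a junction, action $a\in\{0,1\}$ gives reward $a$ and cost $(b_2+ha)/\beta$. It leads to one of two absorbing states, which repeats this reward and cost.
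- Each atom $z$ of $\nu$ has an absorbing state with cost $z$ and initial probability $\nu(\{z\})$.

All other rewards are zero, and actions matter only at junctions. Unreachable absorbing states may be added to obtain exactly $N$ states.

For a policy, put
$$x_i=\pi(1|i),\qquad u=\frac1n\sum_ix_i,\qquad y=\frac1n\langle\xi,x\rangle.$$
Action $1$ has probability $u+y$ after the costly corridor and $u-y$ after the cheap one. Hence $J=2q\beta u$, and $(1-\gamma)C_\pi$ has law
$$\nu+q(1-u+y)\delta_b+q(1-2y)\delta_{b+h}+q(u+y)\delta_{b+2h}. \tag{3}$$
We write its risk as $F(u,y)$. This function is uniformly continuous on the compact set $|y|\le\min\{u,1-u\}$ and does not depend on $n$.

**Lemma 2.** *Each forward query specifies a vector $f\in[-1,1]^n$ such that its exact answer depends on $\xi$ only through $\langle\xi,f\rangle$. If $|\langle\xi,f\rangle|\le\tau n$, the answer for $\xi=0$ is $\tau$-accurate.*

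*Proof.* Each junction has probability $2q/n$ at time $L$, so no state distribution depends on $\xi$. From a corridor state, the reward-cost sequence is one of two known sequences, with probabilities $u\pm y$ and $1-(u\pm y)$. From any other state, its law is independent of $\xi$. This proves the claim for evaluations, with $f=x$.

For a backup, restrict the queried function to the junctions. Only the two corridor exits depend on $\xi$, and their values are $(\sum_if_i\pm\langle\xi,f\rangle)/n$. ∎

**Lemma 3.** *For $\eta\in(0,1/2)$, there is $c>0$, depending only on $\eta$ and $\tau$, such that the following holds for all large even $n$. Consider any algorithm making at most $cn$ exact queries, or at most $e^{cn}$ adversarial $\tau$-accurate queries. There is $\xi=(\zeta,-\zeta)$ with all $|\xi_i|\ge1-\eta$ for which the output has $|y|\le\eta$ with probability at least $1-e^{-cn}$.*

*Proof.* Put $k=n/2$. By averaging, it suffices to treat deterministic algorithms and a random $\zeta\in\mathbb R^k$ with a fixed distribution.

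*Exact answers.* One exact inner product can decode a sign vector, so we smooth the signs. Let $z$ be uniform on $\{\pm1\}^k$, and let $w$ be an independent standard Gaussian vector. Choose $\ell$ with $\Pr(|w_1|\le\ell)\ge e^{-\eta^2/8}$. Set
$$\varsigma=\frac{\eta}{2\ell},\qquad \zeta=(1-\eta/2)z+\varsigma w,\qquad E=\{\|w\|_\infty\le\ell\}.$$
Then $\Pr(E)\ge e^{-\eta^2k/8}$, and $1-\eta\le|\zeta_i|\le1$ on $E$. Our distribution is that of $\zeta$ given $E$.

By Lemma 2, the algorithm makes $T\le k$ adaptive linear measurements of $\zeta$. By Gram–Schmidt and padding, we may assume that their directions are orthonormal. Let $a\in\mathbb R^T$ be the answers. The output has $y=\langle\zeta,o(a)\rangle/n$, where $o_i=x_i-x_{k+i}\in[-1,1]$. Extend the algorithm arbitrarily to answers that no CMDP produces.

We work first without conditioning on $E$. Given $z$ and the earlier answers, each answer is Gaussian with variance $\varsigma^2$. Thus the density of $a$ given $z$ is at most $(2\pi\varsigma^2)^{-T/2}$.

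On $E$, Bessel's inequality gives $\|a\|^2\le k$. Also on $E$, the inequality $|y|>\eta$ implies $|\langle z,o(a)\rangle|>\eta k$. For each fixed $a$, Hoeffding's inequality bounds the probability of the latter event by $2e^{-\eta^2k/2}$. The ball of radius $\sqrt k$ in $\mathbb R^T$ has volume at most $(2\pi ek/T)^{T/2}$. Integrating over this ball gives
$$\Pr(|y|>\eta,\ E)\le\Big(\frac{ek}{T\varsigma^2}\Big)^{T/2}\,2e^{-\eta^2k/2}.$$
If $T/k$ is below a small constant depending on $\eta$, the first factor is at most $e^{\eta^2k/8}$. Hence $\Pr(|y|>\eta\mid E)\le2e^{-\eta^2k/4}$.

*Inexact answers.* Let $\zeta$ be uniform on $\{\pm1\}^k$. The adversary gives the answer for $\xi=0$ whenever it is $\tau$-accurate, and the true answer otherwise.

The run on $\xi=0$ determines $T$ query vectors and one output vector. Put $t=\min\{\eta,\tau\}$. By Hoeffding's inequality, all these vectors satisfy $|\langle\xi,f\rangle|\le tn$, except with probability at most $2(T+1)e^{-t^2n/4}$. When they do, the actual run equals the run on $\xi=0$, and $|y|\le\eta$. Any $c\le t^2/12$ suffices. ∎

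For the $\xi$ of Lemma 3, the two *informed policies* $x_i=\mathbf 1\{\pm\xi_i>0\}$ have $u=1/2$ and $y$ within $\eta/2$ of $\pm1/2$. In every application below, $n\ge N/3$ for large $N$, so passing from $n$ to $N$ changes only $c$.

### B. Proof of Theorem 1

All $O(\cdot)$ terms are uniform as $\gamma\to1$. The chain mixes at some geometric rate $\theta<1$, so $Q_C-\mu H$ converges to the relative action-value function $\tilde Q$. Let $p$ be the stationary distribution and put $a_\gamma=\sum_sp(s)\bar A_C(s)$. The average-cost policy gradient theorem [20] states that
$$\partial\mu=\sum_{s,a}p(s)(\pi'-\pi)(a|s)\tilde Q(s,a).$$
Thus $a_\gamma\to\partial\mu$.

The variables $\Delta_t=C_t+\gamma Q_C(s_{t+1},a_{t+1})-Q_C(s_t,a_t)$ are uniformly bounded martingale differences, and $C_\pi=Q_C(s_0,a_0)+\sum_t\gamma^t\Delta_t$. Their limits as $\gamma\to1$ sum to $\sum_{t<T}(C_t-\mu)+O(1)$. So their stationary second moment $v_\gamma$ tends to $v$. By mixing,
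$$\operatorname{Var}(C_\pi\mid s_0,a_0)=\frac{v_\gamma}{1-\gamma^2}+O(1).$$
It follows that $\operatorname{Var}C_\pi\sim vH/2$. Since $Q_C^2=2\mu HQ_C-\mu^2H^2+O(1)$, it also follows that $\bar A_S=2\mu H\bar A_C+O(1)$. Therefore
$$J_C=\mu H+O(1),\qquad \partial J_C=a_\gamma H+O(1),\qquad \partial\hat J_S=\frac{2\mu a_\gamma H^2}{1+\gamma}+O(H).$$

For $k<t$, mixing gives $\mathbb E[C_k\bar A_C(s_t)]=\mu a_\gamma+O(\theta^k+\theta^{t-k})$. Summing with weights $\gamma^{k+t}$ yields
$$2\sum_sW^\pi(s)\bar A_C(s)=\frac{2\gamma\mu a_\gamma H^2}{1+\gamma}+O(H).$$

By Lemma 1, the true variance slope $\partial J_S-2J_C\,\partial J_C$ is $O(H)$. The surrogate variance slope is $-\mu\,\partial\mu\,H^2+o(H^2)$. Multiply each by $\kappa/(2\sqrt{\operatorname{Var}C_\pi})$, add $\partial J_C$, and divide by $H$ to obtain the two limits. Finally, $v>0$ implies $\mu>0$. ∎

### C. Proof of Theorem 2

Some law has a different risk from the point mass at its mean. Round both laws randomly, preserving their means, to a grid $\{0,h,\dots,1\}$ with $h\le\min\{\gamma,1-\gamma\}$. Then mix both with the same small amount of the uniform law on the grid. By continuity, a fine enough grid gives laws $\mu_1,\mu_2$ with full support, equal means, and different risks.

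The second differences $\Gamma_b=\delta_b-2\delta_{b+h}+\delta_{b+2h}$ form a basis of the signed measures on the grid with zero mass and zero first moment. Write $\mu_2-\mu_1=\sum_bt_b\Gamma_b$. Move from $\mu_1$ to $\mu_2$ by adding each $t_b\Gamma_b/k$ in turn, and repeating $k$ times. For large $k$, all masses along the path stay above a fixed positive constant, while the steps tend to zero.

Some step changes the risk. Write its endpoints as $\mu_0$ and $\mu_0+qy^*\Gamma_b$, where $\mu_0$ has the larger risk and $y^*\in\{\pm1/2\}$. For large $k$, the number $q>0$ is smaller than every mass of $\mu_0$. Use the hard family with $L=1$ and
$$\nu=\mu_0-q\big(\tfrac12\delta_b+\delta_{b+h}+\tfrac12\delta_{b+2h}\big).$$
At $u=1/2$, the law (3) equals $\mu_0+qy\Gamma_b$. Hence
$$4\epsilon_1:=F(\tfrac12,0)-F(\tfrac12,y^*)>0.$$

Set $d=F(1/2,y^*)+\epsilon_1$. Choose $\eta$ so that $F$ changes by at most $\epsilon_1$ when each argument changes by at most $\eta$, and apply Lemma 3. One informed policy is feasible, so $J^*\ge q\gamma$.

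Consider an output with $|y|\le\eta$. If $u<1/2-\eta$, then $J<J^*-2q\gamma\eta$. Otherwise, since monotonicity makes $F(u,0)$ nondecreasing in $u$,
$$F(u,y)\ge F(\max\{u,\tfrac12\},0)-\epsilon_1\ge d+2\epsilon_1.$$
The theorem follows with $\epsilon=\min\{\epsilon_1,2q\gamma\eta\}$. ∎

### D. Proof of Theorem 3

Let $\psi(p)=1-p+\kappa\sqrt{p(1-p)}$. Choose $0<q<\min\{\alpha,1-\alpha\}$ so small that $\psi'(q)>0$ and $\psi(q)\le2$. By concavity, $\psi$ is increasing on $[0,q]$.

Take $b=0$ and $\nu=(1-2q)\delta_h$. By (3), CVaR and Gaussian CVaR are, respectively,
$$h\Big[1+\frac{q(u+y)}\alpha\Big],\qquad h\Big[1-q(1-2u)+\kappa\sqrt{q(1+2y)-q^2(1-2u)^2}\Big].$$
At $y=-u$, the second expression equals $h\psi(q(1-2u))$. So both measures satisfy
$$F(u,0)\ge F(0,0)+hqu\quad(0\le u\le1),\qquad F(u,-u)\le F(0,0)\quad(0\le u\le\tfrac12). \tag{4}$$

*(a)* Let $L$ be the least integer with $\gamma^L\le2/3$. Since $\gamma\ge1/2$, we have $1/3<\beta\le2/3$ and $L\le H$. Take
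$$h=\tfrac13,\qquad \epsilon=hqr/8,\qquad d=F(0,0)+\epsilon\le1.$$
The policy $x=0$ is strictly feasible for every $\xi$.

Choose $\eta$ so that changing $y$ by at most $\eta$ changes $F$ by at most $\epsilon$. This choice does not depend on $\gamma$. Apply Lemma 3. By (4), the informed policy with $y$ near $-1/2$ is feasible, so $J^*\ge q\beta$.

An output with $J\ge rJ^*$ therefore has $u\ge r/2$. Any policy with $u\ge r/2$ and $|y|\le\eta$ satisfies
$$F(u,y)\ge F(0,0)+hqr/2-\epsilon=d+2\epsilon. \tag{5}$$

*(b)* Take $L=1$, $h=\min\{\gamma,1-\gamma\}$, $n=N-5$, and $d=F(0,0)$. Run the algorithm on $\xi=0$. Its query vectors, its output vector, and the all-ones vector number at most $n-1$. Choose a nonzero $\xi$ orthogonal to all of them. Rescale it so that $\|\xi\|_\infty=1$ and $\xi_j=-1$ for some $j$.

By Lemma 2, the run on $\xi$ is identical, and its output has $y=0$. By (4), the output is infeasible unless $u=0$. The policy that takes action $1$ only at junction $j$ has $(u,y)=(1/n,-1/n)$. It is feasible by (4), so $J^*>0$. ∎

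### E. Proof of Theorem 4

*(a)* Let $\mathcal F_\pi$ consist of the reward value function $V^\pi$ and the functions $f_t(s)=\Pr(C_\pi\le t\mid s_0=s)$ for $t\in\mathbb R$. An evaluation reveals these functions. It also reveals their images under $\mathcal P$, because
$$Q^\pi=R+\gamma\mathcal PV^\pi,\qquad \Pr\big(C_\pi\le C(s,a)+\gamma t\mid s,a\big)=\mathcal Pf_t(s,a).$$

Maintain a subspace $U\subseteq\mathbb R^N$ on which $\mathcal P$ is known, starting with the constants. Repeat the following steps.

1. Among pairs $(\hat{\mathcal P},\pi)$ such that $\hat{\mathcal P}$ agrees with $\mathcal P$ on $U$ and $\pi$ is feasible under $\hat{\mathcal P}$, choose one with the largest reward.
2. Evaluate $\pi$. If $\mathcal F_\pi\subseteq U$, output $\pi$. Otherwise, replace $U$ by the span of $U\cup\mathcal F_\pi$.

Truncating the discounted sums shows that reward and risk are continuous in the pair. So the maximum in step 1 exists by compactness. It is at least $J^*$, since the true model is a candidate.

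If $\mathcal F_\pi\subseteq U$, the true values and cost laws solve the Bellman equations of $\pi$ under $\hat{\mathcal P}$. These equations are $\gamma$-contractions, in the supremum norm and the maximal Wasserstein distance respectively, so their solutions are unique. Hence $\pi$ has the same reward and risk in both models, and it is optimal. The dimension of $U$ can increase at most $N-1$ times, so there are at most $N$ evaluations.

*(b)* The attainable pairs $(J,F)$ form a compact convex subset of $[0,1]^2$. A convex combination is realized by mixing the policies' discounted state-action distributions and normalizing at each state [19].

For any unit direction, policy iteration finds a pair within $\epsilon/2$ of the maximum in that direction using $O(H\log(1/\epsilon))$ evaluations. Do this for an $(\epsilon/4)$-net of directions. The convex hull of the results comes within $\epsilon$ of every attainable pair. Output a policy for its highest-reward point with $F\le d+\epsilon$. ∎

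### F. Proof of Theorem 5

*(a)* Apply (2) to $R_t$, $C_t$, and $C_tC_{t'}$, and sum with the discount weights. Along any segment of policies, this gives
$$|m'|\le H,\qquad |m''|,\,|J''|\le4H^2,\qquad |(\sigma^2+m^2)''|\le8H^2.$$
Both $m^2$ and $(d-m)|d-m|$ therefore have $10H^2$-Lipschitz derivatives. So $g'$ is $K$-Lipschitz with $K=(18\kappa^2+10)H^2$.

By Lemma 1, one evaluation with $W^\pi$ gives $\partial J$ and $\partial g$ as affine functions of $\pi'$. A linear program then either certifies that $\pi$ is $\epsilon$-critical or finds a violating $\pi'$. In the second case, take the step $\lambda=\epsilon/K$. The new value of $g$ is at most
$$(1-\lambda)g+\lambda(g+\partial g)+K\lambda^2/2<0.$$
The reward increases by at least $\lambda\epsilon-2H^2\lambda^2\ge\epsilon^2/(2K)$. Since $J\in[0,1]$, there are at most $2K/\epsilon^2$ steps.

*(b)* Use the family of Theorem 3(a). First take $d=F(0,0)$, $(u,y)=(0,0)$, and the target $(u',y')=(1/2,-1/2)$. Near the start of this segment,
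$$g=(F-d)(\kappa\sigma+d-m),\qquad F=h\psi(q(1-\lambda)).$$
Hence $g+\partial g=-2\kappa\sigma hq\,\psi'(q)<0$, where $\sigma=h\sqrt{q(1-q)}$.

The quantity $g+\partial g$ is a continuous function of $(u,y,u',y',d)$ that does not depend on $\gamma$ or $n$. So there are $0<\epsilon_0<q/6$ and $0<r<1/4$ such that $g+\partial g<-\epsilon_0$ whenever all five arguments are within $r$ of the values above.

Run the proof of Theorem 3(a) with this $r$ and with $\eta\le r$. By (5), a feasible output with $|y|\le\eta$ has $u<r/2$. The direction toward the informed policy with $y$ near $-1/2$ then satisfies
$$g+\partial g<-\epsilon_0,\qquad \partial J=2q\beta(\tfrac12-u)\ge q/6>\epsilon_0.$$
Thus the output is not $\epsilon_0$-critical. ∎

### G. Proof of Corollary 1

Modify the hard family as follows. Use two one-state corridors with costs $\gamma$ and $0$, each with initial probability $1/2$. Their exit probabilities are $(1\pm\xi_i/2)/n$. At a junction, action $a$ gives reward $a$ and cost $a$, and returns to a uniformly random corridor. Each exact query still depends on $\xi$ through one inner product, so the exact part of Lemma 3 applies.

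Now $C_\pi=\gamma\sum_k\gamma^{2k}X_k$, where the $X_k\in\{0,1,2\}$ are independent and identically distributed. They have mean $1/2+u$ and variance
$$\Sigma=\tfrac14+u(1-u)+y/2\ge\tfrac14.$$
The Berry–Esseen theorem for independent summands bounds the distance to a Gaussian by a constant times
$$\frac{\sum_k\gamma^{6k}}{(\sum_k\gamma^{4k})^{3/2}}=O(\sqrt{1-\gamma}).$$

Put $\chi=\gamma/(1+\gamma)$ and $\omega=\kappa\sqrt{(1-\gamma^2)/(1+\gamma^2)}$. Then
$$J=\chi u,\qquad F=\chi\big(\tfrac12+u+\omega\sqrt\Sigma\big).$$
Take $\gamma\ge1/2$ with $\omega\le1$, and set $\eta=0.02$ and $d=\chi(1+0.51\omega)$. One informed policy has $u=1/2$ and $\Sigma\le0.255$, so it is feasible.

Suppose that an output with $|y|\le\eta$ is a $0.05\chi\omega$-solution. Then
$$u\ge\tfrac12-0.05\omega,\qquad u+\omega\sqrt\Sigma\le\tfrac12+0.56\omega.$$
Since $\Sigma\ge1/4$, these give $u\in[0.45,0.56]$, and hence $\Sigma\ge0.48$. The second inequality now gives $u\le1/2-0.13\omega$, which contradicts the first. Finally, $0.05\chi\omega\ge\kappa\sqrt{1-\gamma}/60$. ∎
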